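\documentclass[12pt]{article}

\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\eps}{\varepsilon}

\title{The Multistage Sell or Hold Problem with Arbitrarily Correlated Asset Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of selling $k$ out of $n$ indivisible assets
over $T$ stages. The asset values may be correlated in any way,
across assets and over time, and their distribution is available only
through a conditional simulator. If all values lie in
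$\{0\}\cup[1,\rho]$, we obtain a $1-\eps$ fraction of the expected
revenue of the optimal policy in expected time
$2^{\tilde O(1/\eps^2)}\rho^2nT^4$. For correlated binomial trees, no
bound on the values is needed. Under the randomized exponential time
hypothesis, the exponent $1/\eps^2$ is optimal in the simulator model
up to logarithmic factors. Unconditionally, three different values
already force $2^{\tilde\Omega(1/\eps)}$ simulator calls, while two
values need none.
\end{abstract}

\section{Introduction}
A manager who must liquidate part of a portfolio by a deadline has to
choose both the assets and the dates of the sales. The two choices
interact. Every sale gives up the later prices of the asset sold, and
it also uses a part of the quota that another asset might fill more
profitably. There may be hundreds of trading dates, and prices move
together. The manager can usually simulate the market, but cannot list
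all of its possible futures.

The two-stage version of this task is the {\it discrete sell or hold
problem (DSHP)} of He, Ahmed and Nemhauser \cite{H12}. They proved it
NP-hard and gave a $\max\{\frac12,\frac kn\}$-approximation for
selling $k$ of $n$ assets. Du \cite{D14} showed that it is easy with
two possible values and NP-hard with three values $V_S<V_M<V_L$, where
he obtained the ratio $V_M/V_L$. He asked for an approximation
algorithm for many stages, and for a study of correlated prices. Zhou
{\it et al.} \cite{Z27} recently obtained the ratio $1-\eps$ in
$2^{O(1/\eps^2)}$ times polynomial time, for two stages and an explicit
list of scenarios.

With $T$ stages, such a list is typically exponentially long. General
sampling methods avoid the list, but their cost is exponential in $T$
\cite{KMN02,SS12}. For one asset with values in $[0,1]$, Goldberg and
Chen \cite{GC18} achieve additive error $\eps$ with
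$2^{O(1/\eps^2)}T^{O(1/\eps)}$ simulations. AmaniHamedani {\it et al.}
\cite{A26} obtain a relative error for a single sale from stronger
oracles, again with an exponent that grows with $1/\eps$. Cetin, Chen
and Goldberg \cite{CCG25} treat sparse packing problems, but their error
is $\eps$ times the number of decision periods, which can far exceed
the revenue of $k$ sales.

We give an efficient approximation scheme for multistage DSHP with
any $k$, any $T$ and any correlations. If the values lie in
$\{0\}\cup[1,\rho]$ and the market can be simulated from any history,
it earns $1-\eps$ times the optimal expected revenue in expected time
\[
2^{O(\eps^{-2}\log^4(1/\eps))}\,\rho^2\,n\,T^4
\]
(Theorem \ref{thm:main}). Up to logarithms, this is the same exponent
as in the explicit two-stage case. A polynomial dependence on $\rho$
is unavoidable with a simulator, but it disappears when the assets
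follow explicitly given, correlated binomial trees (Corollary
\ref{cor:bin}). The main structural fact is that the number of stages
at which one needs to act depends on the numbers of assets and of
different values, and not on $T$. These stages can be recognized as
they occur.

We also show that the dependence on $\eps$ is nearly optimal, even for
the three values $0,3,4$ (Theorem \ref{thm:lower}). Under the
randomized exponential time hypothesis, the exponent $\eps^{-2}$ can be
improved by at most logarithmic factors. Even with unlimited
computation, $2^{\Omega(1/(\eps\log(1/\eps)))}$ simulations are needed.
So with many stages, Du's boundary between two and three values is also
a boundary for the amount of information required.

Section \ref{sec:f} sets up the model. Section \ref{sec:c} treats two
and three values and proves the lower bounds. Section \ref{sec:aa},
which can be read independently of Section \ref{sec:c}, gives the
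approximation scheme. Section \ref{sec:final} concludes.

\section{The Problem Formulation}\label{sec:f}
There are $n$ assets, a quota $1\le k\le n$, and $T$ stages. The market
follows a random path $h_0,h_1,\dots,h_T$ from the root $h_0$ of a
finite tree. We call $h_t$ the {\it history} at stage $t$. It
determines the value $f_{it}=f_i(h_t)\ge0$ of each asset $i$, and it is
not affected by sales. If $p(h)$ is the probability of reaching $h$,
the optimal expected revenue is
\[
\begin{array}{rll}
\OPT=\max&\sum\limits_{h\ne h_0}p(h)\sum\limits_{i=1}^n f_i(h)x_i(h)&\\
s.t.&\sum\limits_{t=1}^T\sum\limits_{i=1}^n x_i(h_t)\le k&\mbox{on every path,}\\
&\sum\limits_{t=1}^T x_i(h_t)\le1&\mbox{on every path, for every $i$,}\\
&x_i(h)\in\{0,1\}.&
\end{array}
\]
Requiring exactly $k$ sales makes no difference, since any unused
quota can be filled at stage $T$. The problem of \cite{H12,D14} is the
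case $T=2$ with a single first-stage history.

The tree is not part of the input, and its size enters none of our
bounds. A {\it call} to the simulator takes a history of positive
probability and returns an independent path conditioned on that
history, together with the values along it. This is the access model
of \cite{GC18,CCG25}. An algorithm observes the real history and its
values stage by stage, makes calls, and decides what to sell. It is a
{\it $(1-\eps)$-approximation} if it always obeys the constraints and
its expected revenue is at least $(1-\eps)\OPT$. Running time is summed
over all stages. A call, the reading of one value, a random draw and an
arithmetic operation each take one step.

\section{Multistage DSHP with Constraints on Asset Values}\label{sec:c}
\subsection{The Case of Two Values}
The greedy rule of \cite{D14} extends directly.

\begin{proposition}
If all values lie in a known set $\{v_{min},v_{max}\}$, an optimal
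policy can be run in $O(nT)$ time without any calls.
\end{proposition}
\begin{proof}
While quota remains, sell each asset when it first has value
$v_{max}$. Fill the rest of the quota at stage $T$. If $r$ assets ever
reach $v_{max}$ on a path, the rule makes $\min\{k,r\}$ sales at that
value, which is the most possible.
\end{proof}

\subsection{The Case of Three Values}
Both lower bounds use a reduction from the following game.

\begin{definition}
In an {\it equation game}, a player observes a random history and
chooses bits $x_1,\dots,x_N$. Bit $i$ is chosen at a prescribed stage
$t_i<T$. The history $h_{T-1}$ determines a list of equations
$\sum_i a_{ei}x_i=\beta_e$ with $a_{ei}\in\{-1,0,1\}$, each of which has
a $0/1$ solution. The equations are divided into $\chi$ classes, and
two equations of one class share no variable. We write $v$ for the
largest number of violated equations in one class.
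\end{definition}

From such a game we build an instance with $n=3N$ and $k=2N$. Bit $i$
has two assets $i^+$ and $i^-$, each worth $3$ at stage $t_i$. There are
also $N$ {\it spare} assets. All other values before stage $T$ are $0$.
At stage $T$, the assets of a random set $B$ are worth $0$ and all
others are worth $4$. The set $B$ is drawn as follows.
\begin{itemize}
\item Add one empty class, and choose one of the $\chi+1$ classes
uniformly.
\item Give each equation $e$ of this class an independent uniform sign
$s_e$. For each variable $i$ of $e$, put $i^+$ in $B$ if
$s_ea_{ei}=1$, and put $i^-$ in $B$ otherwise.
\item For each remaining variable $i$, an independent uniform sign
decides whether both or neither of $i^+,i^-$ go in $B$.
\item Let $B^-=\{i:i^-\in B\}$. Put the first
$D=N-\sum_es_e\beta_e-|B^-|$ spare assets in $B$.
\end{itemize}
To see that $0\le D\le N$, take a common $0/1$ solution $x^*$ of the
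chosen class. Select $i^+$ if $x_i^*=1$ and $i^-$ otherwise. Exactly
$\sum_es_e\beta_e+|B^-|$ of these $N$ assets lie in $B$.

\begin{lemma}\label{lem:game}
Given a selling policy, let $x_i=0$ if it sells $i^+$ at stage $t_i$,
and $x_i=1$ otherwise. Its expected revenue is at most
\[
7N-\frac{\E\sqrt v}{2(\chi+1)}.
\]
If some player always satisfies all equations, then $\OPT=7N$.
\end{lemma}
\begin{proof}
Call $i^+$ or $i^-$ {\it kept} if it is not sold at stage $t_i$. Let
$u$ be the number of kept assets, and let $X$ be the number of kept or
spare assets in $B$. At stage $T$, at most $u$ sales remain, and at
most $u+N-X$ assets of value $4$ are available. The revenue is
therefore at most
\[
3(2N-u)+4\bigl(u-(X-N)^+\bigr)=6N+u-2(X-N)-2|X-N|.
\]
Condition on everything before stage $T$. Each of $i^+,i^-$ lies in
$B$ with probability $\frac12$, and $D$ has mean $N/2$. Thus $X$ has
mean $(u+N)/2$, and the expected revenue is at most $7N-2\,\E|X-N|$.

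Let $1+d_i$ be the number of kept assets among $i^+,i^-$. Call $i$
{\it defective} if $d_i\ne0$, and let $w$ be the number of defective
variables. By construction,
\begin{equation}\label{eq:test}
X-N=\sum_es_e\Bigl(\sum_ia_{ei}x_i-\beta_e\Bigr)+\sum_{i\in B^-}d_i.
\end{equation}
Once the class is chosen, this is an affine function of independent
signs. Symmetry and Khintchine's inequality give
$\E|c_0+\sum_jc_js_j|\ge\frac12(\sum_{j\ge1}c_j^2)^{1/2}$. For the empty
class, $w$ coefficients have absolute value $\frac12$. In a class with
$v$ violated equations, at least $v-w$ of these contain no defective
variable, and their signs have coefficients of absolute value at
least $1$. Hence
\[
\E|X-N|\ \ge\ \frac{\frac14\sqrt w+\frac12\sqrt{(v-w)^+}}{\chi+1}
\ \ge\ \frac{\sqrt v}{4(\chi+1)}.
\]
Averaging over the conditioning proves the bound.

Finally, follow a player who satisfies all equations. Keep only $i^+$
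if $x_i=1$, and only $i^-$ otherwise. Then $u=N$, and $X=N$ by
(\ref{eq:test}). The policy makes $N$ sales at value $3$ and $N$ at
value $4$.
\end{proof}

The {\it randomized exponential time hypothesis (ETH)} states that
bounded-error algorithms for 3SAT need time exponential in the number
of variables. By sparsification \cite{IPZ01}, the quasi-linear PCP
theorem \cite{Di07} and occurrence reduction \cite{PY91}, it has the
following consequence for some constants $c,g,d>0$. Consider formulas
with $m$ clauses, each on at most three distinct variables, in which
every variable occurs at most $d$ times. No bounded-error algorithm
with running time $2^{m/\log^cm}$ distinguishes the satisfiable ones
from those in which every assignment violates at least $gm$ clauses.

\begin{theorem}\label{thm:lower}
The following hold even if all values lie in $\{0,3,4\}$.
\begin{itemize}
\item[(a)] For all small $\eps$, every $(1-\eps)$-approximation makes
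$2^{\Omega(1/(\eps\log(1/\eps)))}$ calls in expectation on some
instance with $n,T=O(1/\eps)$.
\item[(b)] Under randomized ETH, there is a constant $C$ such that no
algorithm is a $(1-\eps)$-approximation in expected time
$2^{\eps^{-2}/\log^C(1/\eps)}n^{O(1)}$ for all small $\eps$, even for
$T=2$.
\end{itemize}
\end{theorem}

Part (a) combines Shamir's secret sharing \cite{S79} with the way a
false claim persists in the sum-check protocol \cite{LFKN92}. The
square-root gap in part (b) is in the spirit of the discrepancy lower
bound of Charikar, Newman and Nikolov \cite{CNN11}.

\begin{proof}
(a) Fix $H\ge4$. Let $\F$ be the field with $2^b$ elements, where $b$
is least with $2^b>4(H+1)$. Its elements are written as $b$ bits in a
fixed basis. An instance is specified by a {\it secret} $a_0\in\F$ and
a {\it slope} $a(z)\in\F$ for every sequence $z$ of fewer than $H$
nonzero elements of $\F$. These sequences are the inner nodes of a
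tree of depth $H$. Give the nodes the {\it shares}
\[
\sigma(\emptyset)=a_0,\qquad \sigma(z,\xi)=\sigma(z)+\xi\,a(z).
\]

The game has $T=H+2$. Independent uniform nonzero elements
$\xi_1,\dots,\xi_H$ are drawn, and $\xi_t$ is revealed at stage $t+1$.
The player chooses $\hat a_0\in\F$ at stage $1$ and $\hat a_t\in\F$ at
stage $t$, for $t=1,\dots,H$. These choices consist of $N_0=(H+1)b$
bits. At stage $H+1$, a uniform $\F_2$-linear map $\phi:\F\to\F_2$ is
also revealed. The player's goal is
\begin{equation}\label{eq:goal}
\phi\Bigl(\hat a_0+\sum_{t=1}^H\xi_t\hat a_t\Bigr)
=\phi\bigl(\sigma(\xi_1,\dots,\xi_H)\bigr).
\end{equation}
This says that a certain set $A$ of the $N_0$ bits has a certain parity
$\beta\in\{0,1\}$. At stage $H+1$ the player chooses further bits
$y_l,y_l'$ for $l\le N_0$. The two classes of equations are
\[
\Bigl\{\sum_{i\in A}x_i-\sum_l(y_l+y_l')=\beta\Bigr\}
\quad\mbox{and}\quad\{y_l-y_l'=0:\ l\le N_0\}.
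\]
The further bits can satisfy them exactly when (\ref{eq:goal}) holds.
A player who announces the true secret and the true slopes always
succeeds. So $\chi=2$, $N=3N_0$ and $\OPT=7N$.

We claim that for any set of fewer than $2^H$ leaves and any secret,
some choice of slopes gives all these leaves the share $0$. The proof
is by induction on the depth, and depth $0$ is trivial. At most one
child of the root has $2^{H-1}$ or more of the leaves below it. If
there is one, choose the root slope to give it the share $0$, and use
zero slopes below it. Apply the induction hypothesis to the other
children.

Now draw the secret and the slopes independently and uniformly. They
affect only the last-stage values, and a call depends on them only
through the share of one leaf. Fix the random choices of the algorithm
and the simulator. Suppose that fewer than $2^H$ calls precede the
first-stage decision. Shares are linear in the secret and the slopes.
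Adding a multiple of an assignment from the claim therefore preserves
all answers to these calls, while shifting $a_0$ by any desired
amount. Thus $a_0$ is uniform given the answers.

Suppose the algorithm makes at most $2^{H/2}$ calls in expectation on
each instance. Put
$e_t=\hat a_0+\sum_{j\le t}\xi_j\hat a_j-\sigma(\xi_1,\dots,\xi_t)$.
By Markov's inequality, $\Pr[e_0=0]\le2^{-H/2}+2^{-b}$. Moreover,
\[
e_t=e_{t-1}+\xi_t\bigl(\hat a_t-a(\xi_1,\dots,\xi_{t-1})\bigr),
\]
and $\xi_t$ is independent of the other terms. If $e_{t-1}\neq0$, at
most one value of $\xi_t$ gives $e_t=0$. Hence
\[
\Pr[e_H=0]\le2^{-H/2}+\frac{H+1}{2^b-1}\le\frac12.
\]
So (\ref{eq:goal}) fails with probability at least $\frac14$. By Lemma
\ref{lem:game}, the expected revenue is at most $7N-\frac1{24}$ on some
instance. Take the largest $H$ with $168N\eps<1$. Since
$N=\Theta(H\log H)$, this proves (a).

(b) Take a formula as described before the theorem. For each clause,
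introduce two new bits $y,y'$ and the equation saying that the sum of
its literals equals $1+y+y'$. All $N\le5m$ bits are chosen at stage $1$.
Greedy coloring divides the equations into $\chi\le3d$ classes. The
resulting two-stage instance can be simulated in polynomial time.

If the formula is satisfiable, Lemma \ref{lem:game} shows that a
$(1-\eps)$-approximation has $\E\sqrt v\le14(\chi+1)\eps N$. For
$\eps=c'/\sqrt m$ with a small constant $c'$, this is at most
$\frac14\sqrt{gm/\chi}$. With probability at least $\frac34$, the
first-stage decision then gives an assignment violating fewer than
$gm$ clauses. In the other case no such assignment exists. Cut the
algorithm off at $12$ times its expected time bound. For $C=c+1$, it
distinguishes the two cases in time $2^{O(m/\log^{c+1}m)}$, which
contradicts randomized ETH.
\end{proof}

\section{The Approximation Algorithm}\label{sec:aa}
\begin{theorem}\label{thm:main}
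Let $0<\eps\le\frac12$, and suppose that all values lie in
$\{0\}\cup[1,\rho]$ for a known $\rho\ge1$. Algorithm 1 is a
$(1-\eps)$-approximation for multistage DSHP. Its expected running
time, including simulator calls, is
$2^{O(\eps^{-2}\log^4(1/\eps))}\rho^2nT^4$.
\end{theorem}

The algorithm reduces in turn the number of assets, the range of the
values and the number of stages. It then solves the small instances
that remain.

\begin{algorithm}
\caption{An approximation scheme for multistage DSHP}
\begin{algorithmic}[1]
\STATE Set $\delta=1/\lceil9/\eps\rceil$ and $\eta=\delta/(1+\ln\rho)$.
\STATE Split the assets and the quota at random into small groups
(Section \ref{sec:split}). Run the following steps for all groups side
by side.
\STATE Wait until some value in the group is positive. Then normalize
the values to $[0,1]$ by a change of measure (Section \ref{sec:norm}).
\STATE At each stage, use simulation to decide whether an alarm rings
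(Section \ref{sec:alarm}).
\STATE At each of the first $H$ alarms, sell according to the policy
of Section \ref{sec:small}.
\end{algorithmic}
\end{algorithm}

We will often {\it label} a process. This means that at every stage we
compute something from the current history and fresh randomness, and
append it to the history. The labeled process is simulated by making
one call and then drawing the labels of the later stages. Given the
original history, the labels so far are independent of the future of
the original path. Thus labeling does not change conditional
expectations of functions of that path. A policy that uses labels is
a randomized policy for the original process, so labeling alone does
not change optimal values either. A labeled process can be labeled
again.

\subsection{Reducing the Number of Assets}\label{sec:split}
Let $k_0=\lceil2\delta^{-2}\ln(1/\delta)\rceil$. If $k<2k_0$, form one
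group with quota $k_1=k$. Otherwise write $k=\sum_gk_g$ with integers
$k_0\le k_g<2k_0$. Give group $g$ a set of $k_g/\delta$ {\it bins}.
As in color coding \cite{AYZ95}, put each asset independently and
uniformly into one of the $k/\delta$ bins.

Group $g$ is an instance with quota $k_g$ whose assets are its bins.
It observes the full market history. The value of a bin is the largest
current value of an asset in it, or $0$ if it is empty. Selling the
bin means selling that asset. Policies for the groups combine into a
feasible policy for the original instance.

\begin{lemma}\label{lem:split}
The optimal revenues of the groups satisfy
$\E\sum_g\OPT_g\ge(1-3\delta)\OPT$.
\end{lemma}
\begin{proof}
Follow an optimal policy in the background, ordering simultaneous
sales by index. Mark each of its sales independently with probability
$1-\delta$. Carry out a marked sale in group $g$ if no earlier
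background sale used its bin and fewer than $k_g$ earlier marked sales
used its group. This defines a feasible policy for every group.

Fix the path, one background sale and its bin. An earlier sale shares
the bin with probability at most $\delta$. If there is only one group,
the quota never prevents the sale. Otherwise, the number of earlier
marked sales in the group is binomial with mean at most
$(1-\delta)k_g$. By the Chernoff bound, it reaches $k_g$ with
probability at most
$(e^\delta(1-\delta))^{k_g}\le e^{-\delta^2k_g/2}\le\delta$. So each sale
is carried out with probability at least $1-3\delta$, and its bin is
worth at least as much as its asset.
\end{proof}

In the next three subsections, $n$ and $k$ refer to a single group.

\subsection{Reducing the Range of the Values}\label{sec:norm}
Nothing is lost by waiting for the first positive value and
conditioning on the history at that stage. We may therefore assume
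that $h_1$ is fixed and shows a positive value.

The next step is a change of num\'eraire \cite{GER95}. Weighting paths
by their largest value is also used in \cite{A26}. Here we apply it
once to the whole instance, so that its cost is not compounded by the
nested simulations that follow.

\begin{lemma}\label{lem:norm}
Let $I$ be such an instance, with values in $\{0\}\cup[1,\rho]$. There
is an instance $I'$ with the same $n,k,T$ and values in $[0,1]$ that
has the following property. A policy with additive error $\alpha$ for
$I'$, when run in $I$, earns in expectation at least
\[
\bigl(1-(\alpha+2\eta)(1+\ln\rho)\bigr)\OPT(I).
\]
A call to $I'$ takes $O(\rho T^2k^2/\eta^2)$ calls to $I$ in expectation.
\end{lemma}
\begin{proof}
Let $P$ be the distribution of paths. Put
$U=\max_{i,t}f_{it}\in[1,\rho]$ and $M_t=\E_P[U\mid h_t]$. Let $Q$ have
density $U/M_1$ with respect to $P$. To sample from $Q$ given $h_t$,
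sample from $P$ given $h_t$ and accept with probability $U/\rho$. This
takes at most $\rho$ calls in expectation. On histories at stage $t$,
the density of $Q$ is $M_t/M_1$. Hence the sale indicators $x_{it}$ of
any policy, randomized or not, satisfy
\begin{equation}\label{eq:num}
\E_P\sum_{i,t}f_{it}x_{it}=M_1\,\E_Q\sum_{i,t}\frac{f_{it}}{M_t}\,x_{it}.
\end{equation}
Selling the first asset whose value is at least $z$ shows that
$zP(U\ge z)\le\OPT(I)$. Also $\OPT(I)\ge1$. Therefore
\begin{equation}\label{eq:prophet}
M_1=1+\int_1^\rho P(U\ge z)\,dz\le(1+\ln\rho)\OPT(I).
\end{equation}

Label stage $t$ with the average $\hat M_t$ of $U$ over
$K=\lceil\rho Tk^2/\eta^2\rceil$ paths drawn from $P$ given $h_t$. The
instance $I'$ has paths drawn from $Q$, these labels, and the values
$f_{it}/\hat M_t$. Every sampled path contains $h_t$, so
$f_{it}\le\hat M_t$. It follows that
\[
\Bigl|\frac{f_{it}}{\hat M_t}-\frac{f_{it}}{M_t}\Bigr|
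\le\frac{|\hat M_t-M_t|}{M_t}.
\]
Since $\E_P[U^2\mid h_t]\le\rho M_t$ and $M_t\ge1$, the right side has
second moment at most $\rho/K$ given the path. Its maximum over $t$
thus has mean at most $\sqrt{T\rho/K}\le\eta/k$. Replacing $M_t$ by
$\hat M_t$ changes the expected revenue of any policy under $Q$ by at
most $\eta$. By (\ref{eq:num}), an error $\alpha$ in $I'$ gives an error
of at most $(\alpha+2\eta)M_1$ in $I$. Now apply (\ref{eq:prophet}).
\end{proof}

\subsection{Reducing the Number of Stages}\label{sec:alarm}
A sale can be postponed without loss if the asset will have the same
value again. With few different values, a path contains only a few
last chances. We cannot tell whether the present stage is one of them,
but simulation gives a warning that is almost as useful.

\begin{lemma}\label{lem:alarm}
Let $I'$ have values in $[0,1]$, and put $R=\lceil k/\eta\rceil$. There
is an instance $I''$ with the same $n,k$, values in $[0,1]$ and
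$H=nR^3$ stages such that $\OPT(I'')\ge\OPT(I')-3\eta$. Every policy for
$I''$ can be run in $I'$ with at least the same revenue. A call to
$I''$ takes at most $1+RT$ calls to $I'$.
\end{lemma}
\begin{proof}
Round all values down to multiples of $1/R$. This loses at most
$k/R\le\eta$. Call a stage $t$ {\it final} on a path if some asset has a
positive value at $t$ that it never has again. A path has at most $nR$
final stages.

At stage $t$, draw $R$ paths conditioned on $h_t$. An {\it alarm} rings
if $t$ is final on at least one of them. Record the alarms as labels.
Stage $j$ of $I''$ is the stage of the $j$th alarm, with its labeled
history and its rounded values. If there are fewer than $j$ alarms,
its history is the whole labeled path and its values are $0$. Only the
bound on $\OPT(I'')$ needs proof.

Let $\pi_t=\Pr[t\mbox{ is final}\mid h_t]$. The alarm rings with
conditional probability $\alpha_t=1-(1-\pi_t)^R$, and
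\begin{equation}\label{eq:alarm}
R\pi_t(1-\pi_t)^R\le\alpha_t\le R\pi_t.
\end{equation}
The expected number of alarms is at most $R\sum_t\E\pi_t\le nR^2$. So
there are more than $H$ alarms with probability at most $1/R$, and
ignoring all later alarms costs any policy at most $k/R\le\eta$.

It remains to restrict sales to alarms. Follow an optimal policy for
the rounded values in the background. When it sells asset $i$ at a
positive value $z$, place an order to sell $i$ at the first alarm, now
or later, at which its value is $z$. Only assets sold in the
background are ever sold, so this is feasible.

Let $A_{it}$ be the event that, just before the alarm at stage $t$ is
drawn, an order for $i$ is pending and $i$ has the ordered value.
Suppose an order for $i$ is never filled, and let $t$ be the last stage
at which $i$ has that value. Then $A_{it}$ holds, $t$ is final, and no
alarm rings at $t$. Given $h_t$ and the earlier alarms, the alarm at
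$t$ is independent of the real future. By (\ref{eq:alarm}), the
expected number of unfilled orders is at most
\[
\sum_{i,t}\E\bigl[\mathbf 1_{A_{it}}\,\pi_t(1-\pi_t)^R\bigr]
\le\frac1R\sum_{i,t}\E\bigl[\mathbf 1_{A_{it}}\,\alpha_t\bigr]\le\frac kR,
\]
because the second sum is the expected number of filled orders. Each
unfilled order loses at most $1$. The three losses add up to at most
$3\eta$.
\end{proof}

\subsection{Solving the Small Instance}\label{sec:small}
Sparse sampling \cite{KMN02} would now take time exponential in $H$. To
get an exponent close to $k$, we solve one stopping problem for each
sale, and we need each of them to be cheap.

For costs $Y_t\in[0,1]$ determined by $h_t$, let $\val(Y)$ be the
minimum of $\E Y_\tau$ over stopping times $1\le\tau\le H$. We follow
Goldberg and Chen \cite{GC18} in repeatedly subtracting a martingale
from the costs. We build each martingale by doubling, as in parallel
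packing algorithms \cite{LN93}, so that the remaining value falls
geometrically.

\begin{lemma}\label{lem:stop}
For $0<\gamma<\frac12$, one can estimate $\val(Y)$ within $\gamma$,
with probability at least $1-\gamma$, using $2^{O(\log^3(H/\gamma))}$
calls and steps.
\end{lemma}
\begin{proof}
Choose $J=O(\log(1/\gamma))$ so that $\theta=2^{-J}$ satisfies
$(4J+12)\theta\le\gamma$. Put $K=(JH/\theta)^2$. Write $\E_t$ for
conditional expectation given the labeled history at stage $t$.

A {\it phase} constructs functions $W_0\le\dots\le W_{J-1}$ of the
labeled path, starting from $W_0=\theta$. In round $j=0,\dots,J-1$,
label each stage $t$ with the average $L_t^j$ of $W_j$ over $K$
continuations of the current labeled history. Say that $t$ is {\it
blocked} in round $j$ if $L_t^j\ge Y_t/2$. For $j<J-1$, set
$W_{j+1}=2W_j$ on paths with no blocked stage in rounds $0,\dots,j$, and
$W_{j+1}=W_j$ on all other paths. Let $W=W_{J-1}\le\frac12$. The total
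sampling error $\Gamma=\sum_{j,t}|L_t^j-\E_tW_j|$ satisfies
$\E\Gamma\le JH/\sqrt K=\theta$.

Every path has a blocked stage. Indeed, if there is none before the
last round, then $L_H^{J-1}=W=\frac12\ge Y_H/2$. The first stage $\tau$
that is blocked in some round is a stopping time, and
$Y_\tau\le2\E_\tau W+2\Gamma$. By optional sampling,
\begin{equation}\label{eq:block}
\val(Y)\le2\,\E W+2\theta.
\end{equation}

Next fix $t$. Let $j$ be the first round that blocks $t$, or $J-1$ if
there is none. The history at $t$ determines $j$, and $W=W_j$ on all
its continuations. If $j=0$, then $\E_tW=\theta$. Otherwise $t$ is not
blocked in round $j-1$, so $\E_tW\le2\E_tW_{j-1}\le Y_t+2\Gamma$. In both
cases, $\E_tW\le Y_t+\theta+2\Gamma$.

The phase ends with the new costs $Y_t'=(Y_t-L_t^{J-1})^+\in[0,1]$. By
the last inequality, $|Y_t'-(Y_t-\E_tW)|\le\theta+3\Gamma$ for all $t$.
Optional sampling and (\ref{eq:block}) give
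\[
|\val(Y)-\E W-\val(Y')|\le4\theta,\qquad
\val(Y')\le\tfrac12\val(Y)+5\theta.
\]
Run $J$ phases, each on the costs left by the previous one. The last
costs have value at most $11\theta$. So the sum of the $J$ functions
$W$ has mean within $(4J+11)\theta$ of $\val(Y)$. By Chebyshev's
inequality, $\lceil J^2/(\theta^2\gamma)\rceil$ fully labeled paths
estimate this mean within $\theta$, with probability at least
$1-\gamma$. There are $J^2$ rounds of labeling, and each multiplies the
cost of a call by $O(HK)$. This gives the stated bound.
\end{proof}

\begin{lemma}\label{lem:small}
An instance with $n$ assets, quota $k\le n$, $H$ stages and values in
$[0,1]$ has a policy with additive error at most $\eta$ that uses
$2^{O(k\log^3(nH/\eta))}$ calls and steps.
\end{lemma}
\begin{proof}
For $s\in\{t,t+1\}$, let $V(h_t,S,s)$ be the optimal expected revenue
from stages $s,\dots,H$, given $h_t$ and the set $S$ of assets already
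sold. It is $0$ if $|S|=k$ or $s>H$. Otherwise, by considering the time
of the next sale,
\[
V(h_t,S,s)=\max_{s\le\tau\le H}\E[Z_\tau\mid h_t],\qquad
Z_r=\max_{i\notin S}\{f_{ir}+V(h_r,S\cup\{i\},r)\}.
\]
Forcing a sale by stage $H$ is harmless, since values are nonnegative.

We estimate $V$ recursively. Label each stage $r\ge s$ with estimates
of $V(h_r,S\cup\{i\},r)$ for $i\notin S$. Let $\hat Z_r$ be the resulting
estimate of $Z_r$, truncated to $[0,k]$. Apply Lemma \ref{lem:stop} to
the costs $1-\hat Z_r/k$, with a parameter $\gamma$ chosen below.

Put $\beta=k\gamma(nH+1)$. We show by induction on $k-|S|$ that the
error is at most $(k-|S|)\beta$ with probability at least $1-\gamma$.
A path carries at most $nH$ recursive estimates, so
\[
\E\max_r|\hat Z_r-Z_r|\le(k-|S|-1)\beta+knH\gamma.
\]
This also bounds the difference between the optimal stopping values of
$\hat Z$ and $Z$. With probability at least $1-\gamma$, Lemma
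\ref{lem:stop} adds an error of at most $k\gamma$. This completes the
induction.

The policy repeatedly chooses between selling an asset $i\notin S$,
which is worth $f_{it}+V(h_t,S\cup\{i\},t)$, and moving to the next
stage, which is worth $V(h_t,S,t+1)$. It estimates these numbers afresh
and takes the largest. In expectation, the chosen action falls short
of the best one by at most $2k\beta+(n+1)k\gamma$. The error of the
policy is the expected sum of these shortfalls over at most $H+k$
choices. It is at most $\eta$ for a suitable
$\gamma=\eta/(2nH)^{O(1)}$. The recursion has $k$ levels, and each
multiplies the cost by $2^{O(\log^3(nH/\gamma))}$.
\end{proof}

\subsection{The Approximation Ratio and the Running Time}
\begin{proof}[Proof of Theorem \ref{thm:main}]
In each group, Lemmas \ref{lem:alarm} and \ref{lem:small} give a policy
for $I'$ with additive error at most $4\eta$. By Lemma \ref{lem:norm},
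it earns at least $(1-6\delta)\OPT_g$. By Lemma \ref{lem:split}, the
total expected revenue is at least
$(1-6\delta)(1-3\delta)\OPT\ge(1-\eps)\OPT$.

Put $\lambda=1+\ln\rho$. A group has quota $O(\eps^{-2}\log(1/\eps))$.
Its number of bins, $R$ and $H$ are polynomial in $\lambda/\eps$. Lemma
\ref{lem:small} therefore uses at most
\[
F=2^{O(\eps^{-2}\log(1/\eps)\log^3(\lambda/\eps))}
\]
steps and calls to $I''$. If $\lambda\le\eps^{-6}$, the exponent is
$O(\eps^{-2}\log^4(1/\eps))$. Otherwise it is
$O(\lambda^{1/3}\log^4\lambda)$, and then $F=O(\rho)$. In both cases,
$F\le2^{O(\eps^{-2}\log^4(1/\eps))}\rho$.

A call to $I''$ takes $O(\rho T^3)$ original calls in expectation, up to
a polynomial in $\lambda/\eps$ that we absorb in $F$. Labeling the real
path obeys the same bound. On each simulated path, a group reads only
the $T$ values of each of its own assets. There are at most $n$ groups,
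and they contain $n$ assets in total. Summing over the groups gives
$O(F\rho nT^4)$ steps.
\end{proof}

A polynomial dependence on $\rho$ is necessary, by the familiar
argument about rare events (compare \cite{A26}). Let $n=k=1$ and $T=2$,
with first value $1$. In one instance the second value is always $0$.
In another it is $\rho$ with probability $2/\rho$, and $0$ otherwise.
An algorithm making $o(\rho)$ calls sells at the first stage with
nearly the same probability $x$ in both. Its ratio is then at most
$\min\{x,1-x/2\}+o(1)\le\frac23+o(1)$.

\subsection{Correlated Binomial Trees}
The three-value model of \cite{D14} is motivated by one step of a
binomial tree. Over many steps, the values in such a tree can span an
exponential range. Knowing the model allows us to remove the
dependence on this range.

In a {\it correlated binomial market}, each stage $t\ge2$ draws a
scenario $j$ from a given list, with a given probability $p_{tj}$. Each
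asset $i$ then moves up with a given probability $q_{itj}$, and down
otherwise. The moves are independent given $j$, and different stages
are independent. The value $f_{it}$ is an arbitrary nonnegative table
entry indexed by $i$, $t$ and the number of up moves of $i$ so far. The
model includes independent assets. Taking $q_{itj}\in\{0,1\}$, it also
includes any explicitly listed joint distribution of the moves of a
stage.

\begin{corollary}\label{cor:bin}
In a correlated binomial market, with no restriction on the range of
the values, there is a $(1-\eps)$-approximation whose expected running
time is $2^{O(\eps^{-2}\log^4(1/\eps))}$ times a polynomial in the size
of the tables.
\end{corollary}
\begin{proof}
Take $U=\sum_{i,s}f_{is}$, and define $M_t$ and $Q$ from $U$ as in Lemma
\ref{lem:norm}. Each $\E[f_{is}\mid h_t]$, and hence $M_t$, is computed
exactly by dynamic programming on the individual binomial trees. If
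$M_t=0$, all remaining values are zero and the policy may stop.

Otherwise we sample from $Q$ given $h_t$ as follows. Choose a pair
$(i,s)$ with probability $\E[f_{is}\mid h_t]/M_t$. Using the dynamic
program, draw the future moves of asset $i$ from their distribution
weighted by $f_{is}$. Then draw the scenario and the other moves of
each future stage, conditioned on the move of asset $i$. This takes
polynomial time.

By (\ref{eq:num}), it suffices to approximate the instance with
distribution $Q$ and values $f_{it}/M_t\in[0,1]$. Its optimum is at least
$1/(nT)$, because some fixed pair $(i,s)$ has $\E f_{is}\ge M_1/(nT)$.
Replacing all values below $\eps/(2nTk)$ by $0$ thus loses at most an
$\eps/2$ fraction of the optimum. After rescaling, Theorem
\ref{thm:main} applies with $\rho=2nTk/\eps$ and accuracy $\eps/2$.
\end{proof}

\section{Conclusion}\label{sec:final}
Given a simulator, multistage DSHP has an efficient approximation
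scheme under arbitrary correlations whenever the ratio between
positive values is polynomially bounded. For correlated binomial
trees, no such bound is needed. Under randomized ETH, the dependence
of the running time on $\eps$ is optimal in the simulator model, up to
logarithmic factors in the exponent.

Two questions remain. If computation is free, the exponent in the
number of simulator calls lies between about $1/\eps$ and $1/\eps^2$,
and we do not know its true order. Also, our postponement argument
uses the assumption that sales do not move prices. It would be useful
to know which models of price impact still allow a running time
polynomial in the number of stages.

\begin{thebibliography}{99}
\bibitem{AYZ95} N. Alon, R. Yuster and U. Zwick. Color-coding.
{\it Journal of the ACM}, 42(4):844--856, 1995.

\bibitem{A26} A. AmaniHamedani, A. Aouad, S. I\c{s}{\i}k, T. Kesselheim
and A. Saberi. Bayesian optimal stopping: invincible prophets and
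achievable philosophers. arXiv:2611.26829.

\bibitem{CCG25} S. Cetin, Y. Chen and D. A. Goldberg. Online stochastic
packing and combinatorial allocation with general correlations.
arXiv:2508.13458.

\bibitem{CNN11} M. Charikar, A. Newman and A. Nikolov. Tight hardness
results for minimizing discrepancy. In {\it SODA}, 2011.

\bibitem{Di07} I. Dinur. The PCP theorem by gap amplification.
{\it Journal of the ACM}, 54(3), 2007.

\bibitem{D14} Y. Du. The discrete sell or hold problem with constraints
on asset values. arXiv:1407.6131.

\bibitem{GER95} H. Geman, N. El Karoui and J.-C. Rochet. Changes of
num\'eraire, changes of probability measure and option pricing.
{\it Journal of Applied Probability}, 32(2):443--458, 1995.

\bibitem{GC18} D. A. Goldberg and Y. Chen. Polynomial time algorithm for
optimal stopping with fixed accuracy. arXiv:1807.02227.

\bibitem{H12} Q. He, S. Ahmed and G. L. Nemhauser. Sell or hold: a
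simple two-stage stochastic combinatorial optimization problem.
{\it Operations Research Letters}, 40(2):69--73, 2012.

\bibitem{IPZ01} R. Impagliazzo, R. Paturi and F. Zane. Which problems
have strongly exponential complexity? {\it Journal of Computer and
System Sciences}, 63(4):512--530, 2001.

\bibitem{KMN02} M. Kearns, Y. Mansour and A. Y. Ng. A sparse sampling
algorithm for near-optimal planning in large Markov decision processes.
{\it Machine Learning}, 49:193--208, 2002.

\bibitem{LN93} M. Luby and N. Nisan. A parallel approximation algorithm
for positive linear programming. In {\it STOC}, 1993.

\bibitem{LFKN92} C. Lund, L. Fortnow, H. Karloff and N. Nisan. Algebraic
methods for interactive proof systems. {\it Journal of the ACM},
39(4):859--868, 1992.

\bibitem{PY91} C. H. Papadimitriou and M. Yannakakis. Optimization,
approximation, and complexity classes. {\it Journal of Computer and
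System Sciences}, 43(3):425--440, 1991.

\bibitem{S79} A. Shamir. How to share a secret. {\it Communications of
the ACM}, 22(11):612--613, 1979.

\bibitem{SS12} C. Swamy and D. B. Shmoys. Sampling-based approximation
algorithms for multistage stochastic optimization. {\it SIAM Journal on
Computing}, 41(4):975--1004, 2012.

\bibitem{Z27} Y. Zhou, Y. Gu, D. Du and H. Sun. Two-stage matroid
selection under distributional ambiguity and tail risk.
arXiv:2612.43634.
\end{thebibliography}

\end{document}
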